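# The Energy Cost of Removing Pumps from Multi-Producer District Heating Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The district heating model of Machado, Cucuzzella and Scherpen has one controlled pump per independent loop. We determine what it costs, within that model, to use fewer. Pump pressures may have any size and sign, and the flows must follow a $C^1$ reference on a fixed time interval up to an $L^1$ error $\varepsilon$. Each reference has a depth $d$, determined by the pump locations and pipe parameters. For $1\le d<\infty$ we prove that the least net pumping work has exact order $\varepsilon^{-(4d-3)}$, and that every such $d$ occurs. For almost all pipe parameters, one pump in each block of the network gives $d\le2$. If, in addition, the distribution network is 3-connected and the set point is generic, the work has order $\varepsilon^{-5}$ with one distribution pump. It has order $\varepsilon^{-1}$ with two or more pumps, no two in series, as long as there are fewer pumps than independent loops. In this last case we also find the leading constant.

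## 1 Introduction

District heating (DH) systems with several producers are often meshed, so their hydraulic state has many degrees of freedom. Control designs commonly provide one actuator for each. This is the setting of [2,3] for a single producer. For several producers, [1, Theorem 1] places a controlled pump on every chord of a spanning tree, and [4] treats all chord flows as independent variables. Unactuated pipes are allowed in [5], but their steady flows cannot be assigned. Remark 4 of [1] leaves two matters open: the consequences of removing pumps from loops, and the pumping cost of different configurations.

Constant pressures at a few pumps cannot produce arbitrary flows. Time-varying pressures can do more, and oscillatory forcing is known to drive mean circulation in looped networks [6]. The relevant control technique is the saturation method of Jurdjevic and Kupka [7], which generates new directions by passing large pulses through a nonlinearity. We use it in the scaling form of [8]. Saturation also gives trajectory tracking in weak norms for systems with quadratic nonlinearities [9,10], whereas underactuated linear systems have no such property [10].

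These results establish existence and, to our knowledge, come with no matching bounds on cost. Sharp orders for the cost of following an infeasible path are obtained in [11], provided the control vector fields are bracket generating. Pumps give constant vector fields, so that hypothesis holds only when every loop contains a pump.

**Contributions:** We work in the model of [1] with unconstrained pump pressures and measure the flow error in $L^1$.

- For every network, pump placement and $C^1$ reference, we decide whether arbitrarily accurate tracking is possible. When it is possible but exact tracking is not, we give matching lower and upper bounds on pumping work and peak flow (Theorem 1).
- When one saturation step reaches all flows, we find the leading constant of the work (Theorem 2).
- For almost all pipe parameters, two steps suffice if each block has a pump. One step suffices in a 3-connected block with two pumps that are not in series (Theorem 3). The resulting exponents, 5 and 1, do not depend on the size of the network.

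**Notation:** We write $|x|_1=\sum_e|x_e|$. The letters $c,C$ and the symbol $O(\cdot)$ involve positive constants that may depend on the network and the reference, but not on the small parameters $\varepsilon,\delta,\eta$. We write $A\asymp B$ if $cB\le A\le CB$ for all small $\varepsilon$.

## 2 System Setup

We use the hydraulic graph of [1, Section 3], in which each tank is one node. As in [1, Assumption 3], every valve and pump is in series with a pipe, and we merge it with that pipe into a *branch*. Each branch $e$ then has an inertia $J_e>0$, a friction coefficient $K_e>0$ and a pump pressure $w_e$, possibly zero. Branches on no loop carry no flow and are discarded.

Let $X$ be the space of flow vectors that satisfy mass balance at every node. The flow dynamics of [1] state that $q(t)\in X$ and

$$\sum_e x_e\big(J_e\dot q_e+K_e|q_e|q_e-w_e\big)=0\quad\text{for all }x\in X.\tag{1}$$

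**Assumption 1.** (i) On a set $\mathcal P$ of *pumped* branches, the pressures $w_e$ are arbitrary bounded measurable functions, with no prescribed bound or sign. (ii) All other $w_e$ are constant. (iii) The reference $r:[0,t_{\mathrm f}]\to X$ is $C^1$, and $q(0)=r(0)$.

Below, "pump" means a controlled pump.

Give $X$ the inner product $\langle x,y\rangle=\sum_eJ_ex_ey_e$, with norm $\|\cdot\|$. Define $a_e\in X$ by $\langle a_e,x\rangle=x_e$ for all $x\in X$. Then (1) becomes

$$\dot q=-\Phi(q)+u+\beta,\qquad \Phi(x)=\sum_eK_e|x_e|x_e\,a_e.\tag{2}$$

Here $u=\sum_{e\in\mathcal P}w_ea_e$ is the input and $\beta=\sum_{e\notin\mathcal P}w_ea_e$ is constant. The power lost to friction is $D(x)=\sum_eK_e|x_e|^3$. The map $\Phi$ is the gradient of the strictly convex, superlinear function $D/3$, so it is a homeomorphism of $X$.

As in [7,8], define

$$X_{-1}=\{0\},\qquad X_0=\operatorname{span}\{a_e:e\in\mathcal P\},\qquad X_{k+1}=X_k+\operatorname{span}\Phi(X_k)\quad(k\ge0).\tag{3}$$

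Let $\pi_k$ be the orthogonal projection onto $X_k^\perp$. The space $X_0^\perp$ consists of the flows that avoid all pumps. Hence $X_0=X$ exactly when every loop contains a pump.

**Definition 1.** Let $g=\dot r+\Phi(r)-\beta$ be the input that exact tracking would require. The *depth* $d$ of $r$ is the least $k\ge0$ such that $g(t)\in X_k$ for all $t$. If there is none, $d=\infty$.

**Lemma 1.** Let $L=\sum_eK_e\|a_e\|^3$. For $x,y\in X$ and $k\ge0$,

$$\langle x-y,\Phi(x)-\Phi(y)\rangle\ge\tfrac12\sum_eK_e|y_e|(x_e-y_e)^2,\tag{4a}$$

$$\|\Phi(x)-\Phi(y)\|\le L(\|x\|+\|y\|)\|x-y\|,\tag{4b}$$

$$\|\Phi(x+y)-\Phi(x)-\Phi(y)\|\le2L\|x\|\|y\|,\tag{4c}$$

$$\|\pi_k\Phi(x)\|\le2L\|x\|\|\pi_{k-1}x\|.\tag{4d}$$

*Proof.* Let $\phi(s)=|s|s$. The quotient $(\phi(a)-\phi(b))/(a-b)$ lies between $\frac12(|a|+|b|)$ and $|a|+|b|$. This gives (4a) and (4b). The identity $\phi(a+b)-\phi(a)-\phi(b)=2\int_0^b(|a+s|-|s|)\,ds$ gives (4c). For (4d), apply (4b) with $y=x-\pi_{k-1}x$, which satisfies $\Phi(y)\in X_k$ and $\|y\|\le\|x\|$. ∎

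Inequality (4a) is the monotonicity behind the shifted passivity result [1, Theorem 3]. It implies that errors are not amplified. If $q$ solves (2), and $\hat q$ solves (2) with the same input and an additional term $\rho$ on the right, then

$$\|q(t)-\hat q(t)\|\le\|q(0)-\hat q(0)\|+\int_0^t\|\rho\|.\tag{5}$$

## 3 The Cost of Tracking

In this section we bound the cost of following $r$ from both sides. An input is *$\varepsilon$-accurate* if

$$\int_0^{t_{\mathrm f}}|q-r|_1\,dt\le\varepsilon.\tag{6}$$

Thus $\varepsilon$ bounds the volume of misrouted water, summed over the branches. We consider the net work, the work without energy recovery, and the peak flow:

$$W=\int_0^{t_{\mathrm f}}\sum_ew_eq_e\,dt,\qquad W^+=\int_0^{t_{\mathrm f}}\sum_e\max\{w_eq_e,0\}\,dt,\qquad M=\max_t\|q(t)\|.$$

Their infima over $\varepsilon$-accurate inputs are $W(\varepsilon)$, $W^+(\varepsilon)$ and $M(\varepsilon)$. Taking $x=q$ in (1) gives

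$$W=\int_0^{t_{\mathrm f}}D(q)\,dt+\tfrac12\|q(t_{\mathrm f})\|^2-\tfrac12\|q(0)\|^2.\tag{7}$$

### 3.1 A lower bound on short windows

By (4c), the error $x=q-r$ satisfies

$$\dot x=-\Phi(x)-g+u+\varrho,\qquad\|\varrho\|\le C\|x\|.\tag{8}$$

Friction must supply the part of $g$ that the pumps cannot. The next lemma shows that each step in (3) multiplies the required flow by $\varepsilon^{-2}$.

**Lemma 2.** Fix $k\ge0$, $\gamma>0$ and a unit vector $\ell\perp X_k$. Let $I$ be an interval of length $24\varepsilon/\gamma$ on which $\langle\ell,g\rangle\ge\gamma$ and the mean of $\|x\|$ is at most $\varepsilon$. If $\varepsilon$ is small enough, then $X_k\ne X_{k+1}$ and

$$\max_I\|x\|\ge c\,\varepsilon^{-2k-1},\qquad\int_I\|x\|^3\ge c\,\varepsilon^{-4k}.$$

The constant and the threshold on $\varepsilon$ depend only on the network, $k$, $\gamma$, and bounds on $r$ and $g$.

*Proof.* Put $Q_j=\int_I\|\pi_j\Phi(x)\|$, and note that $\int_I\|x\|\le C\varepsilon^2$. There are times $t_1$ and $t_2$, in the first and last thirds of $I$, at which $\|x\|\le3\varepsilon$. Pair (8) with $\ell$ and integrate. The input drops out, leaving

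$$8\varepsilon\le\int_{t_1}^{t_2}\langle\ell,g\rangle\le6\varepsilon+Q_k+C\varepsilon^2.$$

Hence $Q_k\ge\varepsilon$.

For any $j\ge0$, applying $\pi_j$ to (8) and integrating from $t_1$ gives $\max_I\|\pi_jx\|\le Q_j+C\varepsilon$. By (4d),

$$Q_{j+1}\le C\varepsilon^2(Q_j+\varepsilon).\tag{9}$$

If $X_k=X_{k+1}$, then $Q_{k+1}=Q_k\ge\varepsilon$, which contradicts (9) for small $\varepsilon$.

Next use (9) for $j=k-1,\dots,0$. At each step the additive $\varepsilon$ is negligible, and we obtain $Q_0\ge c\varepsilon^{1-2k}$. Since $Q_0\le L\int_I\|x\|^2$, both bounds follow from

$$\int_I\|x\|^2\le\max_I\|x\|\int_I\|x\|,\qquad\Big(\int_I\|x\|^2\Big)^2\le\int_I\|x\|\int_I\|x\|^3.\qquad∎$$

### 3.2 Pulses that attain the bound

We design pulses for the system

$$\dot\xi=-\Phi(\xi)+u,\qquad u(t)\in X_0.\tag{10}$$

If $\xi$ is a response to $u$ and $\lambda\ne0$, then $\lambda\xi(|\lambda|t)$ is a response to $\lambda|\lambda|u(|\lambda|t)$. We call this *scaling by $\lambda$*. It divides the duration by $|\lambda|$, multiplies $\int\|u\|$ by $|\lambda|$, and leaves $\int\|\xi\|$ unchanged.

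**Lemma 3.** Fix $k\ge0$ and $R>0$. For every $v\in X_k$ with $\|v\|\le R$ and every $\eta\in(0,1]$, there is a piecewise constant input on an interval $[0,\tau]$ whose response from $\xi(0)=0$ satisfies

$$\tau\le C\eta^2,\quad\int\|u\|\le C\eta^{-k},\quad\int\|\xi\|\le C\eta,\quad\max\|\pi_{k-1}\xi\|\le C,\quad\|\xi(\tau)-v\|\le C\eta.$$

The constant depends only on the network, $k$ and $R$.

*Proof.* See Appendix A. ∎

The basic move is to raise the flow, wait, and lower it again, as in [8, Eq. (2.15)]. To match Lemma 2, nested moves must have amplitudes in the ratio $1/\eta$. The inner moves then produce errors as large as the desired effect. Appendix A cancels these errors through the choice of waiting times.

### 3.3 Sharp orders

**Theorem 1.** Let Assumption 1 hold, and let $r$ have depth $d$.

(I) If $d=0$, then $r$ can be tracked exactly.

(II) If $1\le d<\infty$, then

$$W(\varepsilon)\asymp\varepsilon^{-(4d-3)},\qquad W^+(\varepsilon)\asymp\varepsilon^{-(4d-1)},\qquad M(\varepsilon)\asymp\varepsilon^{-(2d-1)}.$$

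One family of open-loop inputs attains all three orders.

(III) If $d=\infty$, then no input is $\varepsilon$-accurate for small $\varepsilon$.

*Proof.* For (I), take $u=g$.

*Lower bounds.* In case (II), put $k=d-1$. In case (III), take $k\ge0$ with $X_k=X_{k+1}$. In both cases $\pi_kg\not\equiv0$. So there are a unit vector $\ell\perp X_k$, a number $\gamma>0$ and an interval $I_0$ on which $\langle\ell,g\rangle\ge\gamma$.

Consider an $\varepsilon$-accurate input. After replacing $\varepsilon$ by a fixed multiple, the mean of $\|x\|$ over $I_0$ is at most $\varepsilon/4$. Cover at least half of $I_0$ by disjoint windows of length $24\varepsilon/\gamma$. On at least half of these windows, the mean of $\|x\|$ is at most $\varepsilon$. Thus Lemma 2 applies to at least $c|I_0|/\varepsilon$ windows.

In case (III) this contradicts $X_k=X_{k+1}$. In case (II) it gives $M\ge c\varepsilon^{1-2d}$ and $\int\|x\|^3\ge c\varepsilon^{3-4d}$. Since $D(q)\ge c\|x\|^3-C$, equation (7) gives the bound on $W$.

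For $W^+$, group these windows into consecutive pairs. The first window of a pair contains a time with $\|x\|\le\varepsilon$. The second contains a time with $\|x\|\ge c\varepsilon^{1-2d}$. Between these times the kinetic energy rises by at least $c\varepsilon^{2-4d}$, so at least that much work is done. Summing over the pairs gives $W^+\ge c\varepsilon^{1-4d}$.

*Upper bounds.* Divide $[0,t_{\mathrm f}]$ into cells $[t_j,t_{j+1})$ of equal small length $\delta$. The vectors $v_j=\int_{t_j}^{t_{j+1}}g$ lie in $X_d$ and are $O(\delta)$. Apply Lemma 3 to $v_j/\delta$ with $k=d$ and $\eta=\delta^2$, and scale the result by $\delta$.

The scaled input lasts $O(\delta^3)$. Place it at the end of cell $j$, with $u=0$ and $\xi=0$ earlier in the cell. On this cell,

$$\int\|\xi\|\le C\delta^2,\qquad\max\|\xi\|\le\int\|u\|\le C\delta^{1-2d},\qquad\xi(t_{j+1}^-)=v_j+O(\delta^3).\tag{11}$$

Put $y(t)=r(t)-\int_{t_j}^tg$ and $\hat q=y+\xi$. Since $\dot y=-\Phi(r)+\beta$, the function $\hat q$ solves (2) with the additional term

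$$\rho=\Phi(y+\xi)-\Phi(\xi)-\Phi(r).$$

By (4b) and (4c), $\|\rho\|\le C(\|\xi\|+\delta)$, whose integral over the cell is $O(\delta^2)$. By (11), the jump of $\hat q$ at $t_{j+1}$ is $O(\delta^3)$. Applying (5) cell by cell shows that $\|q-\hat q\|\le C\delta$ throughout. Hence

$$\|q-r-\xi\|\le C\delta.\tag{12}$$

From (11) and (12) we get $\int\|x\|\le C\delta$, $M\le C\delta^{1-2d}$ and $q(t_{\mathrm f})=O(1)$. Therefore

$$W\le C+C\max\|x\|^2\int\|x\|\le C\delta^{3-4d}.$$

Choose the pump pressures as a fixed linear function of $u$. Then

$$W^+\le CM\int_0^{t_{\mathrm f}}(1+\|u\|)\le C\delta^{1-4d}.$$

Taking $\delta\asymp\varepsilon$ small enough to ensure (6) completes the proof. ∎

**Remark 1.** (i) The lower bounds concern all trajectories, so they apply to every feedback law. They are unaffected by further restrictions on the pumps. For example, if $1\le d<\infty$ and the peak flow is limited to a large value $M$, the error is at least $cM^{-1/(2d-1)}$.

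(ii) For small $\varepsilon$, the pulses leave the range in which an incompressible model describes real pipes. Their role is to show that the lower bounds cannot be improved within the model.

(iii) The work stays bounded for every reference exactly when $X_0=X$. In this sense the number of pumps assumed in [1] is optimal.

### 3.4 The leading constant at depth one

Suppose that $X_0\ne X_1=X$, and put $\omega(x)=\sqrt{|x|_1D(x)}$. The set

$$\mathcal K=\operatorname{conv}\{\pi_0\Phi(h):h\in X_0,\ \omega(h)=1\}$$

is compact, symmetric and spans $X_0^\perp$. It is therefore the unit ball of a norm $\|\cdot\|_*$ on $X_0^\perp$.

**Theorem 2.** Let Assumption 1 hold, let $X_1=X$, and let $r$ have depth 1. Then

$$\lim_{\varepsilon\to0}\varepsilon W(\varepsilon)=\Gamma^2,\qquad\Gamma=\int_0^{t_{\mathrm f}}\|\pi_0g\|_*\,dt>0.$$

*Proof.* See Appendix B. ∎

## 4 Pump Placement

We now determine the depth from the graph. Two branches belong to the same *block* if they lie on a common simple loop. In the setup of [1], each producer loop is a block of its own.

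The space $X$ is the orthogonal sum of the flow spaces of the blocks, and each $a_e$ lies in the space of its block. Consequently (3) can be computed block by block.

Call a subspace $Y\subset X$ *separating* if no coordinate vanishes identically on $Y$, and two coordinates are proportional on $Y$ only when they are proportional on $X$. A similar condition appears in the controllability of recurrent neural networks [12].

**Lemma 4.** If $Y$ is separating, then $\operatorname{span}\Phi(Y)=X$.

*Proof.* Group the branches whose coordinates are proportional on $X$. Choose a representative $f$ in each group, so that $x_e=c_ex_f$ within the group, and put $\kappa_f=\sum_eK_e|c_e|^3>0$. If $z\in X$ is orthogonal to $\Phi(Y)$, then

$$\sum_f\kappa_fz_f|y_f|y_f=0\quad\text{for all }y\in Y.$$

The sets $\{y_f=0\}$ are distinct hyperplanes of $Y$. For each $f$, take a point on that hyperplane and on no other. All other terms are smooth there, while $|y_f|y_f$ is not twice differentiable. Hence $z_f=0$ for every $f$, and $z=0$. ∎

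**Theorem 3.** Consider a single block, with flow space $X$ of dimension $n$.

(I) If it has no pump, then $X_k=\{0\}$ for all $k$.

(II) If it has a pump, then $X_2=X$ for Lebesgue-almost all $(J,K)$. With exactly one pump, $\dim X_1\le2$.

(III) Suppose it is a subdivision of a simple 3-connected graph and has pumps on two different subdivided edges. Then $X_1=X$ for almost all $J$ and all $K$.

*Proof.* Claim (I) is immediate. Adding pumps enlarges every $X_k$, so we may assume exactly one pump in (II) and exactly two in (III).

The entries of each $a_e$ are rational functions of $J$. We use the following limit. Given a set $Z$ of branches, let $X^Z$ be the space of flows vanishing on $Z$. Put $J=1$ off $Z$, and let $J\to\infty$ on $Z$. Since $\|a_e\|^2=(a_e)_e\le\|a_e\|$, we have $\|a_e\|\le1$. Every limit point of $a_e$ therefore lies in $X^Z$, and it represents $x\mapsto x_e$ on $X^Z$. Hence $a_e$ converges to that representing vector.

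(II) Let $i$ be the pumped branch and $b=a_i$. Then $X_1=\operatorname{span}\{b,\Phi(b)\}$, which has dimension at most 2.

Given a branch $e$, let $Z$ be the complement of a simple loop through $i$ and $e$. The limit of $b_e$ is nonzero. So, for almost all $J$, every $b_e$ is nonzero.

Fix such a $J$. The linear map $K\mapsto\Phi(b)=\sum_eK_e|b_e|b_ea_e$, defined for all real $K$, is onto $X$. If coordinates $e$ and $f$ are not proportional on $X$, then $z\mapsto b_ez_f-b_fz_e$ is a nonzero functional on $X$. For $K$ outside finitely many hyperplanes, none of these functionals vanishes at $\Phi(b)$. Then $X_1$ is separating, and Lemma 4 gives $X_2=X$.

(III) Merge branches in series by adding their parameters. This does not change (2) or (3), so we may assume the graph is simple and 3-connected.

Let $\operatorname{rk}$ denote the rank of a set of coordinate functionals on $X$. This is the rank function of the dual of the cycle matroid, which is 3-connected [13, Chapter 8]. Explicitly:

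- every pair of branches has rank 2;
- the complement of a single branch has rank $n$;
- $\operatorname{rk}A+\operatorname{rk}A^{\mathrm c}\ge n+2$ whenever $|A|,|A^{\mathrm c}|\ge2$.

Let $S$ be any pair of distinct branches. The three properties imply that, for every set $A$,

$$\operatorname{rk}(A\cup\mathcal P)+\operatorname{rk}(A^{\mathrm c}\cup S)\ge n+2.$$

Edmonds' intersection theorem states that two matroids with rank functions $r_1,r_2$ have a common independent set of size $\min_A\,(r_1(A)+r_2(A^{\mathrm c}))$; see [13]. Apply it to $r_1=\operatorname{rk}(\cdot\cup\mathcal P)-2$ and $r_2=\operatorname{rk}(\cdot\cup S)-2$. We obtain a set $Z$ of $n-2$ branches such that $Z\cup\mathcal P$ and $Z\cup S$ both have rank $n$.

Thus $X^Z$ is a plane, on which both $\mathcal P$ and $S$ are coordinate systems. In the limit above, $\det[(a_i)_e]_{i\in\mathcal P,\,e\in S}$ tends to a nonzero number. This determinant is therefore nonzero for almost all $J$. There are finitely many pairs $S$, so $X_0$ is separating for almost all $J$. Lemma 4 gives $X_1=X$. ∎

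**Corollary 1.** Let Assumption 1 hold, and let every producer loop have its pump. Suppose the remaining branches form a subdivision of a simple 3-connected graph with $n$ independent loops and $m$ pumps, no two in series. For almost all $(J,K)$ and an open dense set of constant references,

$$W(\varepsilon)\asymp\varepsilon^{-5}\ \text{ if }m=1,\qquad\qquad\varepsilon W(\varepsilon)\to\Gamma^2>0\ \text{ if }2\le m\le n-1.$$

*Proof.* A simple 3-connected graph has $n\ge3$. By Theorem 3, $X_1\ne X_2=X$ if $m=1$, and $X_0\ne X_1=X$ if $2\le m\le n-1$. Since $\Phi$ is a homeomorphism, the constant references for which $\Phi(r)-\beta$ avoids a given proper subspace form an open dense set. Apply Theorems 1 and 2. ∎

**Remark 2.** (i) The graph hypothesis holds, for example, in the following layout. The supply layer is a simple 2-connected graph on at least three nodes, and the return layer has the same topology. Each node is joined to its twin through exactly one consumer or tank.

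(ii) Twin pipes with identical parameters are not generic, but they reduce to the same analysis. Suppose the two layers are identical, contain no pumps of any kind, and are joined only at twin nodes. Exchanging the layers and reversing their flows is an isometry of $X$ that preserves $D$ and fixes $X_0$ and $\beta$. Every $X_k$ therefore consists of mirrored flows. These form the flow space of the *folded* graph, obtained by contracting the return layer to a node and doubling $J$ and $K$ on the supply layer. For mirrored references, the depth can be computed by applying Theorem 3 to the folded graph.

## 5 Long-Run Operation and Temperatures

For a constant set point, the same exponent governs the mean power, and the initial flow need not be known.

**Corollary 2.** Let Assumption 1(i)–(ii) hold. Let $\bar q$ be a constant reference of depth $1\le d<\infty$ with $\bar q_e\ne0$ for every $e$. For small $\varepsilon$ there is a periodic input under which every solution satisfies

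$$\limsup_{t\to\infty}\frac1t\int_0^t|q-\bar q|_1\le\varepsilon\tag{13}$$

and has long-run mean net power at most $C\varepsilon^{3-4d}$. Under any input, a solution satisfying (13) has long-run mean net power at least $c\varepsilon^{3-4d}$.

*Proof.* In the construction for Theorem 1, use the same pulse in every cell. On the first half of each cell, $|\hat q_e|\ge|\bar q_e|/2$ for all $e$. By (4a), the numbers $\Delta_j=\|q(t_j)-\hat q(t_j)\|$ satisfy

$$\Delta_{j+1}\le e^{-c\delta}\Delta_j+C\delta^2.$$

So (12) holds for all large times, and (11) gives the upper bound. For the lower bound, repeat the window count with $I_0=[0,t]$ and divide by $t$. ∎

The error (6) also controls the thermal model of [1, Theorem 2]. That model has the form $\operatorname{diag}(V)\dot T=\mathcal A(q)T+P$, where $\dot V$ is linear in $q$. The entries of $\mathcal A(q)$ are linear in the positive and negative parts of the flows.

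**Corollary 3.** Fix the initial volumes and temperatures and a bounded heat input $P$. Let $(V^r,T^r)$ be the solution driven by $r$, and suppose all entries of $V^r$ are positive on $[0,t_{\mathrm f}]$. For small $\varepsilon$, every $\varepsilon$-accurate input gives

$$\max_t\big(|V-V^r|_1+|T-T^r|_1\big)\le C\varepsilon.$$

For almost all $(J,K)$, such inputs exist under Assumption 1 with one pump per block.

*Proof.* Integration gives $|V-V^r|_1\le C\varepsilon$, so the volumes stay bounded away from zero. Since $\mathcal A$ is Lipschitz and $\mathcal A(0)=0$,

$$|\dot T-\dot T^r|_1\le C\|q\|\,|T-T^r|_1+C|q-r|_1+C\varepsilon.$$

As $\int\|q\|\le C$, Gronwall's inequality gives the bound. Existence follows from Theorems 1 and 3. ∎

## 6 Examples

The first example shows that the connectivity hypothesis in Corollary 1 matters. The second shows that every exponent in Theorem 1 occurs.

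**Example 1 (common headers).** Connect one tank and $n\ge3$ consumers in parallel between two nodes, with all branches oriented alike. Put pumps on $m$ branches, where $1\le m\le n-2$.

Any $x\in X_0$ is orthogonal to the loop formed by two pump-free branches. So $J_ex_e$ has the same value on all pump-free branches, and

$$X_1\subset X_0+\mathbb R\sum_{e\notin\mathcal P}K_eJ_e^{-2}a_e.$$

Thus $\dim X_1\le m+1<n$. By Theorems 1 and 3, $W(\varepsilon)\asymp\varepsilon^{-5}$ for almost all parameters and an open dense set of constant references. Removing only two of the $n$ pumps already produces the exponent 5.

**Example 2 (nested bridges).** Let $H_0$ be one pipe. Form $H_j$, with terminals $s$ and $t$, from four pipes $sa,at,sb,bt$ and a copy of $H_{j-1}$ between $a$ and $b$. Set $K=2$ on each pipe $sa$, and set all other $K$ and all $J$ equal to 1. Fix $d\ge1$, and close $H_d$ with one pumped branch, labeled 0. The network has $4d+2$ branches. It is the folded graph of a mirrored distribution network with one tank and one consumer. We claim that it has a constant reference of depth exactly $d$.

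If $j\ge1$ and $e\notin H_j$, then $a_e$ is orthogonal to all loops in $H_j$. Its restriction to $H_j$ is thus determined by its throughput. The flow that splits equally between the two sides and avoids $H_{j-1}$ has this orthogonality property. So $a_e$ vanishes on $H_{j-1}$. By induction in (3), the flows in $X_k$ vanish on $H_{d-1-k}$ for $0\le k\le d-1$.

Let $X_\infty=\bigcup_kX_k$, and let $x^*$ minimize $D(x)/3-x_0$ over $X_\infty$. The gradient $\Phi(x^*)-a_0$ lies in $X_\infty$ and is orthogonal to it. Hence $\Phi(x^*)=a_0$, and $x_0^*=D(x^*)>0$.

Suppose $x^*$ has nonzero throughput in $H_j$ but zero throughput in $H_{j-1}$. Its restriction $y$ to $H_{j-1}$ then lies in $X$, and $D(y)=\langle\Phi(x^*),y\rangle=y_0=0$. So $y=0$. The two sides of $H_j$ carry flows $\mu$ and $\nu$, and the loop equations give

$$2|\mu|\mu=|\nu|\nu,\qquad|\mu|\mu=|\nu|\nu.$$

Thus $\mu=\nu=0$, a contradiction.

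It follows that $x^*$ is nonzero on $H_0$. Therefore $X_{d-1}\ne X_\infty$, and so $X_{d-1}\ne X_d$. Any $\bar q$ with $\Phi(\bar q)\in X_d\setminus X_{d-1}$ has depth $d$.

## 7 Conclusions

With unconstrained pressures and generic pipe parameters, the pump on every chord assumed in [1] can be replaced by one pump per block, and any $C^1$ flow reference can still be followed to arbitrary $L^1$ accuracy. The net work for a reference of finite depth $d\ge1$ grows exactly as $\varepsilon^{-(4d-3)}$. In a generic 3-connected distribution network, a second pump lowers the exponent for generic set points from 5 to 1. Further pumps do not lower it again until every loop has one.

Three questions remain open: (i) the leading constant at depth two or more; (ii) the least error under a given bound on pump pressure; and (iii) the cost of tracking temperatures alone, which our lower bounds do not address.

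## Appendix A. Proof of Lemma 3

Let $\xi$ and $\zeta$ solve (10) on $[0,\tau]$ with the same input, and let $\Delta=\zeta(0)-\xi(0)$. By (5) and (4b),

$$\max\|\zeta-\xi\|\le\|\Delta\|,\qquad\|\zeta(\tau)-\xi(\tau)-\Delta\|\le L\|\Delta\|\Big(2\int\|\xi\|+\tau\|\Delta\|\Big).\tag{A.1}$$

We use induction on $k$. For $k=0$, take $u=v/\eta^2$ and $\tau=\eta^2$. Then $\|\xi\|\le R$ and $\|\xi(\tau)-v\|\le LR^2\eta^2$, which gives all five bounds.

Assume the lemma for $k$, and put $\lambda=1/\eta$. Choose $h_1,\dots,h_m\in X_k$, closed under change of sign, such that $X_k$ and the $\Phi(h_i)$ span $X_{k+1}$. Since $\Phi$ is odd, every $z\in X_{k+1}$ can be written as

$$z=z'-\sum_is_i\Phi(h_i),\qquad z'\in X_k,\quad s_i\ge0,\quad\|z'\|+\sum_is_i\le C\|z\|.\tag{A.2}$$

*Step 1: raising and lowering the flow.* Let $U_i$ be the level-$k$ input for $(h_i,\eta)$, scaled by $\lambda$. It lasts $O(\eta^3)$ and satisfies $\int\|U_i\|=O(\eta^{-k-1})$. Its response $\xi_i$ from 0 ends at a point $y_i=\lambda h_i+O(1)$, and

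$$\int\|\xi_i\|=O(\eta),\qquad\max\|\pi_{k-1}\xi_i\|=O(\lambda).\tag{A.3}$$

Let $\zeta_i$ be the response to $-U_i$ from $y_i$, and let $p_i$ be its endpoint. The response to $-U_i$ from 0 is $-\xi_i$. Comparing the two by (A.1) shows that $\zeta_i$ also satisfies (A.3), and that

$$\|p_i\|\le C\lambda(\eta+\eta^3\lambda)\le C.$$

*Step 2: one excursion.* Let $E_i(s)$ be the input consisting of $U_i$, then zero for a time $s\eta^2$, then $-U_i$. Suppose $s\ge0$ and the initial state $x$ are $O(1)$.

By (A.1), the first phase ends at $y_i+x+O(\eta)$.

During the wait, $\|\xi\|$ does not increase, so $\dot\xi=O(\lambda^2)$ and $\xi=\lambda h_i+O(1)$ throughout. By (4b), $\Phi(\xi)=\lambda^2\Phi(h_i)+O(\lambda)$. The wait therefore adds $-s\Phi(h_i)+O(\eta)$ to the state.

Comparing the last phase with $\zeta_i$ by (A.1), the excursion ends at

$$x+p_i-s\Phi(h_i)+O(\eta).\tag{A.4}$$

The whole excursion lasts $O(\eta^2)$ and satisfies (A.3). Since $\pi_k\dot\xi=-\pi_k\Phi(\xi)$, inequality (4d) gives

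$$\max\|\pi_k\xi\|\le\|x\|+C\eta\lambda\le C.$$

Now take $x=0$ and $s=0$, so that the endpoint is exactly $p_i$. Applying (4d) one level higher gives

$$\|\pi_{k+1}p_i\|\le2L\max\|\pi_k\xi\|\int\|\xi\|\le C\eta.\tag{A.5}$$

*Step 3: the waiting times.* Let $v\in X_{k+1}$ with $\|v\|\le R$, and put $p=\sum_ip_i$. This vector is $O(1)$ and does not depend on the waiting times. Apply (A.2) to

$$z=v-(p-\pi_{k+1}p)\in X_{k+1}.$$

The resulting $s_i$ and $z'$ are $O(1)$.

Apply $E_1(s_1),\dots,E_m(s_m)$ in turn, followed by the level-$k$ input for $(z',\eta)$. By (A.4), each piece starts from a state that is $O(1)$. By (A.1), the last piece adds $z'+O(\eta)$. The final state is therefore

$$p-\sum_is_i\Phi(h_i)+z'+O(\eta)=v+\pi_{k+1}p+O(\eta)=v+O(\eta),$$

where the last step uses (A.5). Each of the $m+1$ pieces satisfies the other four bounds at level $k+1$, and so does their concatenation. ∎

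## Appendix B. Proof of Theorem 2

The function $\omega$ is homogeneous of degree two and locally Lipschitz away from 0. Hence

$$|\omega(x)-\omega(y)|\le C(\|x\|+\|y\|)\|x-y\|.$$

We also use $|D(r+x)-D(x)|\le C(1+\|x\|^2)$.

*Lower bound.* By Theorem 1, it suffices to consider $\varepsilon$-accurate inputs with $W\le C/\varepsilon$, along a sequence $\varepsilon\to0$ for which $\varepsilon W$ converges. Then $\int\|x\|^3\le C/\varepsilon$, and the Cauchy–Schwarz inequality gives $\int\|x\|^2\le C$. By (8), $\max\|\pi_0x\|\le C$.

Put $\xi=x-\pi_0x\in X_0$. It follows that $\Phi(x)-\Phi(\xi)$ and $\omega(x)-\omega(\xi)$ have $L^1$ norm $O(\varepsilon)$. By the definition of $\mathcal K$, $\|\pi_0\Phi(\xi)\|_*\le\omega(\xi)$.

Pass to a subsequence along which $x(t)\to0$ for almost every $t$, and choose such times $t_0<\dots<t_N$. Integrating the projection of (8) between consecutive times gives

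$$\sum_j\Big\|\int_{t_j}^{t_{j+1}}\pi_0g\Big\|_*\le\liminf\int\omega(\xi)=\liminf\int\omega(x).$$

As these times fill $[0,t_{\mathrm f}]$, the left side tends to $\Gamma$. By the Cauchy–Schwarz inequality and (7),

$$\Big(\int\omega(x)\Big)^2\le\varepsilon\int D(x)\le\varepsilon W+C\varepsilon.$$

Hence $\liminf\varepsilon W(\varepsilon)\ge\Gamma^2$.

*Upper bound.* Fix $\theta>1$. Choose finitely many $h_i\in X_0$ with $\omega(h_i)=1$ such that the convex hull of the $-\pi_0\Phi(h_i)$ contains $\theta^{-1}\mathcal K$ in its interior, relative to $X_0^\perp$. For large $A$, put $A_i=A|h_i|_1$ and

$$b_i(t)=-A_i^{-2}\pi_0\big[\Phi(r(t)+A_ih_i)-\Phi(r(t))\big].$$

By (4c), $b_i(t)=-\pi_0\Phi(h_i)+O(1/A)$. So the convex hull of the $b_i(t)$ still contains $\theta^{-1}\mathcal K$. For each $t$ there are therefore $\mu_i(t)\ge0$ with

$$\sum_i\mu_ib_i=\pi_0g,\qquad\sum_i\mu_i=\theta\|\pi_0g\|_*.$$

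Divide time into cells of length $\delta$. In the cell starting at $t_j$, let $\xi$ make one trapezoidal pulse for each $i$. The pulse rises linearly to $A_ih_i$ in time $\delta^2$, stays there for time $\delta\mu_i(t_j)/A_i^2$, and returns to 0 in time $\delta^2$. Elsewhere $\xi=0$. The pulses fit in the cell when $A$ is large and $\delta$ is small.

Put $f=g+\Phi(r+\xi)-\Phi(r)$ and $z(t)=-\int_0^t\pi_0f$. Keep $A$ fixed and let $\delta\to0$. The integral of $\pi_0f$ over each cell is $o(\delta)$, uniformly in the cell, so $z\to0$ uniformly.

Apply the input $u=\dot\xi+f-\pi_0f\in X_0$. The function $r+\xi+z$ solves (2) with the additional term $\Phi(r+\xi+z)-\Phi(r+\xi)$. By (5), $q-r-\xi\to0$ uniformly.

Since $|h_i|_1D(h_i)=1$, as $\delta\to0$ we have

$$\int|\xi|_1\to\frac{\theta\Gamma}{A},\qquad\int D(\xi)\to\theta\Gamma A,\qquad\limsup\int\|\xi\|^2\le C,$$

with $C$ independent of $A$. Take $A=\theta^2\Gamma/\varepsilon$, and then take $\delta$ small. The input is $\varepsilon$-accurate, and (7) gives $\varepsilon W\le\theta^3\Gamma^2+C\varepsilon$. Letting $\varepsilon\to0$ and then $\theta\to1$ completes the proof. ∎

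## References

[1] J. E. Machado, M. Cucuzzella and J. M. A. Scherpen. Modeling and passivity properties of multi-producer district heating systems. *Automatica*, 142, 2022. Numbering follows arXiv:2011.05419.

[2] C. De Persis and C. S. Kallesøe. Pressure regulation in nonlinear hydraulic networks by positive and quantized controls. *IEEE Trans. Control Syst. Technol.*, 19, 2011.

[3] C. De Persis, T. N. Jensen, R. Ortega and R. Wisniewski. Output regulation of large-scale hydraulic networks. *IEEE Trans. Control Syst. Technol.*, 22, 2014.

[4] J. E. Machado, J. Ferguson, M. Cucuzzella and J. M. A. Scherpen. Decentralized temperature and storage volume control in multi-producer district heating. arXiv:2206.00828, 2022.

[5] F. Strehle et al. A unifying passivity-based framework for pressure and volume flow rate control in district heating networks. arXiv:2305.12139, 2023.

[6] Q. M. Nguyen et al. Flow rectification in loopy network models of bird lungs. arXiv:2103.11237, 2021.

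[7] V. Jurdjevic and I. Kupka. Polynomial control systems. *Math. Ann.*, 272, 1985.

[8] N. E. Glatt-Holtz, D. P. Herzog and J. C. Mattingly. Scaling and saturation in infinite-dimensional control problems with applications to stochastic partial differential equations. arXiv:1706.01997, 2017.

[9] V. Nersesyan. Approximate controllability of Lagrangian trajectories of the 3D Navier–Stokes system by a finite-dimensional force. *Nonlinearity*, 28, 2015.

[10] M. Rissel and M. Tucsnak. Approximate tracking controllability of systems with quadratic nonlinearities. arXiv:2511.12634, 2025.

[11] F. Jean and D. Prandi. Complexity of control-affine motion planning. arXiv:1309.2571, 2013.

[12] E. D. Sontag and H. J. Sussmann. Complete controllability of continuous-time recurrent neural networks. *Systems Control Lett.*, 30, 1997.

[13] J. Oxley. *Matroid Theory*, 2nd edition. Oxford University Press, 2011.
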